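# Network Resonance in the Distributed Momentum-based Frank-Wolfe Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed momentum-based Frank-Wolfe algorithm (DMFW) of Hou, Zeng, Wang, Sun and Chen solves stochastic convex problems at rate $\mathcal O(K^{-1/2})$, with a proven constant that is exponential in the inverse spectral gap. For stochastic gradient tracking over a fixed network, the topology normally disappears from the leading term. We show that for DMFW it does not, and we determine its effect for every network. As $K\to\infty$, the worst-case error with $n$ agents is of order $(\delta D+\rho LD^2)/\sqrt{nK}$, up to absolute constants. Here $\delta$, $L$ and $D$ are the noise level, smoothness constant and diameter, and $\rho$ is an explicit resonance constant of the weight matrix. The spectral gap does not determine $\rho$. An undirected ring with self-loops has linear speedup, whereas on a directed ring the error grows at least like $\sqrt{n/K}$ for every choice of weights. Slowdown also occurs with identical agents on a fixed three-dimensional problem. One local filtering step restores linear speedup on every network.

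**Index Terms.** Distributed optimization, Frank-Wolfe algorithms, recursive momentum, network independence, lower bounds.

## I. Introduction

A main reason to distribute a stochastic optimization problem is that $n$ agents draw $n$ samples per iteration. Let the agents communicate through a doubly stochastic matrix $C=[c_{ij}]$ and solve

$$\min_{x\in\mathcal X}F(x):=\frac1n\sum_{i=1}^nF_i(x),\qquad F_i(x)=\mathbb E[f_i(x,\xi^i)],\tag{1}$$

where $\mathcal X\subset\mathbb R^p$ is convex and compact. One hopes for an error of order $1/\sqrt{nK}$ after $K$ iterations, with the network affecting only lower-order terms. These two properties are called linear speedup and asymptotic network independence [2].

DMFW [1] solves (1) without projections. Each agent uses one sample and one linear minimization per iteration. The convex rate proved in [1] has no speedup, and its constant contains the factor $(4n)^{k_0/2}$, where $k_0$ is of the order of the inverse spectral gap. This raises a question: *does the network really enter the leading term of DMFW, and if so, through which property of $C$?*

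It does, through an interaction of the algorithm's three ingredients. A Frank-Wolfe (FW) step aims at an extreme point however small the gradient is, so the agents can oscillate indefinitely. Consensus amplifies oscillations at certain frequencies. Recursive momentum then converts the amplified motion into gradient noise. This noise enters the network average, where consensus cannot remove it.

### A. Related Works

**Projection-free methods.** DMFW combines the decentralized FW method DeFW [3] with recursive momentum [4], which was used for centralized FW in [5]. Other decentralized stochastic methods use variance reduction for submodular maximization [6] or inner sliding loops [7]. We know of no earlier lower bound on the network dependence of DMFW. Table I compares the closest results, with $\kappa$ the inverse spectral gap.

**Network independence.** Stochastic gradient tracking has a topology-free leading term [8]. So does its unconstrained version with recursive momentum, on the same class of directed networks that we consider [9]. Negative eigenvalues of $C$ are known to affect the lower-order terms [8], [10], and the threshold $-1/3$ that appears below also occurs for the $D^2$ method [11]. Linear speedup can fail for push-pull over time-varying digraphs [12]. The failure found here occurs for a fixed doubly stochastic matrix, which can even be symmetric.

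**Table I. Leading terms for convex problems**

| Method | Gradients | Leading term |
|---|---|---|
| DeFW [3] | exact | $\mathcal O(\sqrt n\,\kappa^2/K)$ |
| DMFW [1] | stochastic | $\mathcal O(K^{-1/2})$, with a factor $(4n)^{k_0/2}$ |
| DMFW, Theorems 1 and 2 | stochastic | $\Theta\big((\delta D+\rho LD^2)/\sqrt{nK}\big)$ |
| Filtered DMFW, Theorem 1 | stochastic | $\mathcal O\big((\delta D+LD^2)/\sqrt{nK}\big)$ |

### B. Our contributions

1. We define the resonance constant $\rho(C)$ and prove matching upper and lower bounds for DMFW, for every $C$.
2. We give a fixed problem in $\mathbb R^3$ on which $n$ identical cooperating agents are asymptotically worse than one agent alone, by a factor of order at least $n^{3/2}$.
3. We remove $\rho$ from the rate without additional samples, messages or linear minimizations.

## II. Preliminaries and Algorithm Design

### A. Notation and preliminaries

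The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Local vectors $x^1,\dots,x^n$ form the rows of a matrix $x$. Their mean is $\bar x$, and $\|x\|_{\rm av}^2=\frac1n\sum_i\|x^i\|^2$. We write $\Delta x_k=x_k-x_{k-1}$ and $F^*=\min_{\mathcal X}F$. The letter $c$ denotes absolute constants. Set

$$J=\tfrac1n\mathbf 1\mathbf 1^{\rm T},\quad B=C-J,\quad \lambda=\|B\|,\quad \kappa=\frac1{1-\lambda},\quad A_k=\frac{k(k+1)}2,\quad T_k=\sum_{l=1}^kl^2 .$$

For $\lambda<1$ and complex $w$ with $|w|\le1$, let

$$G(w)=J+(1-w)B(I-wB)^{-1}.\tag{2}$$

This is the transfer function from the FW targets to the rescaled displacements of the agents. The **resonance constant** $\rho=\rho(C)$ is defined by

$$\rho^2=\min\Big\{\tfrac1n\operatorname{tr}\Lambda:\ \Lambda\text{ real diagonal},\ \ \Lambda\succeq G(w)^*G(w)\text{ for all }|w|=1\Big\}.\tag{3}$$

A bound on $\|G(w)\|$ is a form of Ritt's resolvent condition [13]. Diagonal multipliers are a standard device in robust control for separately bounded inputs [14].

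### B. Algorithm design

Algorithm 1 uses the step sizes $\gamma_k=2/(k+1)$ and $\eta_k=2/(k+2)$ of [1]. With $\beta=1$ it is exactly DMFW. With $\beta=1/\kappa$ we call it *filtered DMFW*.

**Algorithm 1.** Given $x_1^i\in\mathcal X$, set $y_0^i=p_0^i=0$ and $z^i_0=\sum_jc_{ij}x^j_1$. For $k=1,2,\dots$, agent $i$ performs the following steps.

1. *Average consensus:* $\hat x_k^i=\sum_jc_{ij}x_k^j$.
2. *Filter:* $z_k^i=(1-\beta)z_{k-1}^i+\beta\hat x_k^i$.
3. *Momentum update:* $y_k^i=\nabla f_i(z_k^i,\xi_k^i)+(1-\gamma_k)\big(y_{k-1}^i-\nabla f_i(z_{k-1}^i,\xi_k^i)\big)$.
4. *Gradient tracking:* $p_k^i=\sum_jc_{ij}(p_{k-1}^j+y_k^j-y_{k-1}^j)$.
5. *Frank-Wolfe step:* choose $\theta_k^i\in\operatorname{argmin}_{\phi\in\mathcal X}\langle p_k^i,\phi\rangle$ and set $x_{k+1}^i=\hat x_k^i+\eta_k(\theta_k^i-\hat x_k^i)$.

Ties in step 5 may be broken by any rule that does not use future samples.

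## III. Main Results

### A. Assumptions and facts

The following assumptions hold throughout.

**Assumption 1 (Weights).** $C$ is doubly stochastic and $\lambda<1$.

**Assumption 2 (Constraint set).** $\mathcal X$ is convex and compact, with diameter at most $D$.

**Assumption 3 (Objective).** $F$ is convex, and every $\nabla f_i(\cdot,\xi)$ is $L$-Lipschitz on $\mathcal X$.

**Assumption 4 (Samples).** The $\xi^i_k$ are copies of $\xi^i$, independent over $i$ and $k$. On $\mathcal X$, the gradient $\nabla f_i(x,\xi^i)$ has mean $\nabla F_i(x)$ and variance at most $\delta^2$.

These are the properties used in the proofs of [1], together with independence between agents, which is needed for any speedup.

**Lemma 1.** *Let $g=\max_{|w|=1}\|G(w)\|$.*

*(a) We have $1\le\rho\le g\le2\kappa$. If $C$ is invariant under a transitive group of permutations of the agents, then $\rho=g$.*

*(b) If $C$ is normal, then, with $\nu$ ranging over the eigenvalues of $B$,*
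$$g=\max\Big\{1,\ \max_\nu\frac{2|\nu|\,|1-\nu|}{1-|\nu|^2}\Big\}.$$

*(c) If $C$ is symmetric, then $\rho=1$ if and only if $\lambda_{\min}(C)\ge-1/3$.*

*(d) If $c_{ii}\ge1/2$ for all $i$, then $\rho\le1+\sqrt{2\kappa}$.*

See Appendix A.

### B. Upper bound for convex stochastic optimization

Put $M=\rho+1$ for DMFW and $M=3$ for filtered DMFW, and let $V=\delta+MLD$. The first lemma bounds the agents' disagreement and their motion separately. Only the motion enters the leading term.

**Lemma 2.** *On every sample path and for all $k\ge1$,*
$$\|z_k-Jx_k\|_{\rm av}\le2\kappa D\gamma_k,\qquad \sum_{l=1}^kA_{l-1}^2\|\Delta z_l\|_{\rm av}^2\le M^2D^2T_k.\tag{4}$$

See Appendix C. Next, define the momentum errors $e_k^i=y_k^i-\nabla F_i(z_k^i)$. Let $H$ be the root mean square deviation of the vectors $\nabla F_i(\hat x^i_1)$ from their mean.

**Lemma 3.** *For $k\ge1$, $\ \mathbb E\|e_k\|_{\rm av}^2\le\gamma_kV^2$ and $\mathbb E\|\bar e_k\|^2\le\gamma_kV^2/n$.*

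**Lemma 4.** *For $K\ge2$,*
$$\sum_{k<K}(k+1)\,\mathbb E\|p_k-Jy_k\|_{\rm av}\le c\kappa VK+c\kappa^2(H+V\ln K).$$

Both are proved in Appendix D. They lead to the following rate, proved in Appendix E.

**Theorem 1.** *For DMFW and filtered DMFW, and all $K\ge2$,*
$$\mathbb E[F(\bar x_K)]-F^*\le\frac{3VD}{\sqrt{nK}}+\frac{c\kappa VD}{K}+c\,\frac{\kappa^2D(H+V\ln K)+F(\bar x_1)-F^*}{K^2}.\tag{5}$$

**Remark 1.** Suppose $\|\nabla F_i\|\le LD$ on $\mathcal X$. Then (5) is $\mathcal O(VD/\sqrt{nK})$ once $K\ge n\kappa^2$. Thus filtered DMFW has linear speedup and a topology-free leading term on every network. DMFW has both properties when $C$ is symmetric with $\lambda_{\min}(C)\ge-1/3$.

### C. Matching lower bound for every network

Fix $C$ and $L,D,\delta>0$. Let $\mathcal E_K$ be the supremum of $\mathbb E[F(\bar x_K)]-F^*$ for DMFW over all dimensions, initial points and problems that satisfy Assumptions 2–4 and $\|\nabla F_i\|\le LD$ on $\mathcal X$. The gradient bound serves only to control the last term of (5).

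**Theorem 2.** *For every $C$ satisfying Assumption 1 and every tie-breaking rule,*
$$c_0(\delta D+\rho LD^2)\le\liminf_{K\to\infty}\sqrt{nK}\,\mathcal E_K\le\limsup_{K\to\infty}\sqrt{nK}\,\mathcal E_K\le6(\delta D+\rho LD^2),$$
*where $c_0=2\cdot10^{-5}$. The lower bound holds with every $F_i$ a convex quadratic.*

See Appendix F.

**Remark 2.** The term $\rho LD^2$ is present for every $\delta>0$, however small. The hard problem and its dimension depend on $K$. Its sample functions are nonconvex, which [1] also permits.

### D. Resonance on a fixed problem

Resonance can also sustain itself on a single small problem with identical agents. Let $x=(u,v,t)\in\mathbb R^3$, let $\sigma\in(0,1]$, let $\xi$ be a uniform sign, and take

$$f_i(x,\xi)=\tfrac12u^2+t+\sigma\xi uv,\qquad \mathcal X=\{|u|\le1,\ |v|^{3/2}+|t|^{3/2}\le1\}.\tag{6}$$

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that DMFW on (6) has the following properties.*

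*(a) For every $C$ and all initial points,*
$$\limsup_{K\to\infty}\,(nK)^{3/2}\big(\mathbb E[F(\bar x_K)]-F^*\big)\le c_1(\sigma\rho)^3.$$

*(b) Suppose $Ca=-\nu a$ with $a\in\{\pm1\}^n$ and $\nu\in(0,1)$, and let $x_1^i=(a^i,0,-1)$. For all sufficiently small $\sigma$, depending on $C$,*
$$\liminf_{K\to\infty}\,(nK)^{3/2}\big(\mathbb E[F(\bar x_K)]-F^*\big)\ge c_2\Big(\frac{2\sigma\nu}{1-\nu}\Big)^3.$$

See Appendix G.

## IV. Network Examples

Table II follows from Lemma 1(a),(b), for $n\ge4$. Its last column treats $L$, $D$ and $\delta$ as constants and takes $K$ large.

**Table II. Resonance constants**

| Network and weights | $\kappa$ | $\rho$ | Order of $\mathcal E_K$ |
|---|---|---|---|
| Complete graph, $C=J$ | $1$ | $1$ | $1/\sqrt{nK}$ |
| Ring, $1/3$ on self and each neighbor | $\Theta(n^2)$ | $1$ | $1/\sqrt{nK}$ |
| Directed ring, $1/2$ on self and predecessor | $\Theta(n^2)$ | $2\cot(\pi/n)$ | $\sqrt{n/K}$ |
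| Odd ring, $1/2$ on each neighbor | $\Theta(n^2)$ | $\frac{2\cos(\pi/n)}{1-\cos(\pi/n)}$ | $\sqrt{n^3/K}$ |
| Complete bipartite, $n=2m$, Metropolis weights $\frac1{m+1}$ | $\frac{m+1}2$ | $m-1$ | $\sqrt{n/K}$ |

### A. Rings

The three rings have spectral gaps of the same order, but their errors differ by powers of $n$.

On the directed ring, reweighting cannot restore the speedup. Every admissible matrix has the form $(1-a)I+a\Pi$, with $\Pi$ the cyclic shift and $0<a<1$. Its eigenvalue $\nu=1-a+ae^{2\pi\mathrm i/n}$ satisfies $|\nu|\ge\cos(\pi/n)$, so
$$\rho\ge\frac{|\nu|}{(1-a)\sin(\pi/n)}\ge\cot(\pi/n).$$

### B. Complete bipartite networks

Theorem 3(b) applies with $\nu=(m-1)/(m+1)$, for which $2\nu/(1-\nu)=\rho$. The asymptotic error on (6) is therefore $\Theta(\sigma^3(n/K)^{3/2})$. By Theorem 3(a), one agent alone achieves $\mathcal O(\sigma^3K^{-3/2})$. The same graph with weights $(I+C)/2$ achieves $\mathcal O(\sigma^3(nK)^{-3/2})$.

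## V. Conclusions

The network enters the leading worst-case error of DMFW through the constant (3). Cooperation can therefore help or hurt permanently, and the spectral gap does not decide which. Filtering the points where gradients are sampled removes this dependence. We have not determined whether the transient length $n\kappa^2$ is sharp, or whether Theorem 2 holds when every sample function is convex.

## VI. Appendix

### A. Proof of Lemma 1

(a) The matrix $G(w)$ fixes $\mathbf 1$ and preserves $\mathbf 1^\perp$, where its norm is at most $2\lambda\kappa$. Hence $g\le2\kappa$. Every feasible $\Lambda$ has $\operatorname{tr}\Lambda=\mathbf 1^{\rm T}\Lambda\mathbf 1\ge n$, and $g^2I$ is feasible. Averaging a feasible $\Lambda$ over a transitive symmetry group shows that $(\operatorname{tr}\Lambda/n)I$ is feasible, which gives $\rho=g$.

(b) The matrix $G(w)$ is normal. Its eigenvalues on $\mathbf 1^\perp$ are $\nu(1-w)/(1-w\nu)$, and
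$$\frac{1-w}{1-w\nu}=\frac{1-\bar\nu}{1-|\nu|^2}+\frac{1-\nu}{1-|\nu|^2}\cdot\frac{\bar\nu-w}{1-w\nu}.$$
The last factor traverses the unit circle as $w$ does. The maximum modulus is thus $2|1-\nu|/(1-|\nu|^2)$.

(c) For real $\nu\in(-1,1)$, the ratio in (b) is $2|\nu|/(1+\nu)$. It is at most $1$ exactly when $\nu\ge-1/3$. It remains to show that $\rho=1$ implies $g=1$. In that case an optimal $\Lambda$ satisfies $\mathbf 1^{\rm T}(\Lambda-G^*G)\mathbf 1=0$. So $\Lambda\mathbf 1=G^*G\mathbf 1=\mathbf 1$, and $\Lambda=I$.

(d) The matrix $2C-I$ is doubly stochastic, so its norm is at most $1$. The parallelogram law gives $\|Cx\|^2+\|(I-C)x\|^2\le\|x\|^2$.

For $a\perp\mathbf 1$, put $x=(I-wB)^{-1}a$. Then $a=x-wCx$, so $\|x\|\le\kappa\|a\|$ and $\|x\|-\|Cx\|\le\|a\|$. Hence $\|(I-C)x\|^2\le2\kappa\|a\|^2$. The claim follows from $G(w)a=a-(I-C)x$. ∎

### B. Technical Lemmas

Translate so that $0\in\mathcal X$. Set $\theta_0=x_1$, $\Theta_k=k\theta_{k-1}$ and $Z_k=A_k\hat x_k$, with $\Theta_0=Z_0=0$. Since $\gamma_k=\eta_{k-1}=k/A_k$ and $1-\gamma_k=A_{k-1}/A_k$,

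$$Z_k=C(Z_{k-1}+\Theta_k)=\sum_{l=1}^k(J+B^{k-l+1})\Theta_l,\tag{7}$$

$$k\hat x_k+A_{k-1}\Delta\hat x_k=\Delta Z_k=J\Theta_k+\sum_{j=0}^{k-1}B^{j+1}\Delta\Theta_{k-j}.\tag{8}$$

Thus $\sum_l\Delta Z_lw^l=G(w)\sum_l\Theta_lw^l$. Set the inputs $\Theta_l$ to zero for $l>k$, and apply Parseval's identity and (3) to each column. This gives

$$\sum_{l\le k}\|\Delta Z_l\|_{\rm av}^2\le\rho^2\max_i\sum_{l\le k}\|\Theta_l^i\|^2,\tag{9}$$

and the same inequality holds for any single column.

Step 4 unrolls to

$$p_k=\sum_{l=1}^kC^{k-l+1}\Delta y_l=Jy_k+\sum_{l=1}^kB^{k-l+1}\Delta y_l.\tag{10}$$

With $\zeta_l^i=\nabla f_i(\cdot,\xi_l^i)-\nabla F_i$, step 3 unrolls to

$$A_ke_k^i=\sum_{l=1}^kd_l^i,\qquad d_l^i=A_l\zeta_l^i(z_l^i)-A_{l-1}\zeta_l^i(z_{l-1}^i).\tag{11}$$

These relations and the next lemma hold for arbitrary targets $\theta_k^i\in\mathcal X$.

**Lemma 5.** *If $\beta=1$ and $\|\nabla f_i\|\le Q$ on $\mathcal X$, then $\|p_k^i-\bar y_k\|=\mathcal O(1/k)$ on every path. The constant depends only on $C,L,D,Q$.*

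*Proof.* By (8), $A_{k-1}\Delta\hat x_k=\mathcal O(k)$. Step 3 then gives $\Delta(A_ky_k)=\mathcal O(k)$, so $y_k=\mathcal O(1)$. Hence $A_k\Delta y_k=\Delta(A_ky_k)-ky_{k-1}=\mathcal O(k)$. Now use (10) and $\sum_{l\le k}\lambda^{k-l+1}/l=\mathcal O(1/k)$. ∎

**Lemma 6.** *There are finitely many $w_1,\dots,w_q\ne1$ on the unit circle and $a_1,\dots,a_q\in\mathbb C^n$ such that:*

- *$\sum_m|a_m^i|^2\le1$ for every $i$;*
- *$a_m^i=a_m^j$ whenever rows $i$ and $j$ of $C$ coincide;*
- *$\rho_0:=\big(\frac1n\sum_m\|G(w_m)a_m\|^2\big)^{1/2}\ge\rho/4$.*

*Proof.* If $\rho<3$, take $q=1$, $w_1=-1$ and $a_1=\mathbf 1$. Now suppose $\rho\ge3$.

Let $\mathcal S$ be the convex hull of the compact set of points $\big((|a^i|^2)_i,\|G(w)a\|^2\big)$ with $|w|=1$ and $\|a\|^2=n$. The function $\varphi(b)=\max\{h:(b,h)\in\mathcal S\}$ is concave on the simplex $\{b\ge0:\sum_ib_i=n\}$. It has a supporting affine function at the relative interior point $\mathbf 1$. On the simplex, this function can be written as $\sum_i\Lambda_{ii}b_i$. The diagonal matrix $\Lambda$ is then feasible in (3), so $\varphi(\mathbf 1)=\operatorname{tr}\Lambda\ge n\rho^2$.

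Write $(\mathbf 1,\varphi(\mathbf 1))$ as a finite convex combination of the generating points, and absorb the square roots of the weights into the vectors. This gives $\sum_m|a^i_m|^2=1$ and $\rho_0\ge\rho$.

Replace each $a_m$ by $Ca_m$. The first property survives by Jensen's inequality, and the second now holds. The identity $wG(w)C=G(w)-(1-w)C$ gives $\rho_0\ge\rho-2\ge\rho/3$. Finally, move any $w_m=1$ slightly, using the continuity of $G$. ∎

### C. Proof of Lemma 2

By (7) and $\|\Theta_l^i\|\le lD$,
$$A_k\|\hat x_k-Jx_k\|_{\rm av}\le\lambda\kappa kD=(\kappa-1)kD.$$
For $\beta=1$, this proves the first bound in (4). The second follows from (8), (9) and Minkowski's inequality.

For $\beta=1/\kappa$, put $b_k=A_k\|z_k-Jx_k\|_{\rm av}$, so that $b_1\le(\kappa-1)D$. For $k\ge2$, the identity $A_k\bar x_k=A_{k-1}\bar x_{k-1}+k\bar\theta_{k-1}$ gives $A_k\|z_{k-1}-Jx_k\|_{\rm av}\le b_{k-1}+kD$. Therefore
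$$b_k\le(1-\beta)(b_{k-1}+kD)+\beta(\kappa-1)kD,$$
and induction yields $b_k\le2(\kappa-1)kD$. Finally,
$$A_k\|\Delta z_k\|_{\rm av}=\beta A_k\|\hat x_k-z_{k-1}\|_{\rm av}\le\beta(3\kappa-2)kD\le3kD.\qquad∎$$

### D. Proof of Lemmas 3 and 4

The points $z_l^i$ are determined by the samples drawn before time $l$. Given those samples, the vectors $d_l^1,\dots,d^n_l$ in (11) are independent and centered. Moreover,
$$d_l^i=l\zeta_l^i(z_l^i)+A_{l-1}\big(\zeta_l^i(z_l^i)-\zeta_l^i(z_{l-1}^i)\big)$$
has conditional $L^2$ norm at most $l\delta+A_{l-1}L\|\Delta z_l^i\|$. By orthogonality, Minkowski's inequality and (4),
$$nA_k^2\,\mathbb E\|\bar e_k\|^2=A_k^2\,\mathbb E\|e_k\|_{\rm av}^2=\sum_{l\le k}\mathbb E\|d_l\|_{\rm av}^2\le V^2T_k.$$
Since $T_k\le kA_k$, Lemma 3 follows.

For $l\ge2$,
$$A_{l-1}\Delta y_l^i=A_{l-1}\big(\nabla F_i(z_l^i)-\nabla F_i(z_{l-1}^i)\big)+d_l^i-le_l^i.$$
For each of the three terms, the mean squares (averaged over $i$) sum over $l\le k$ to at most $V^2T_k$. Hence $\sum_{l\le k}A_{l-1}^2\mathbb E\|\Delta y_l\|_{\rm av}^2\le9V^2k^3$. Cauchy-Schwarz then gives $\sum_{m<l\le2m}\mathbb E\|\Delta y_l\|_{\rm av}\le17V$ for every $m\ge1$. Summing over dyadic blocks,
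$$\sum_{l=2}^K\mathbb E\|\Delta y_l\|_{\rm av}\le cV\ln K,\qquad\sum_{l=2}^Kl\,\mathbb E\|\Delta y_l\|_{\rm av}\le cVK.$$

By (10) and $\sum_{j\ge1}(l+j)\lambda^j\le l\kappa+\kappa^2$, the sum in Lemma 4 is at most
$$\sum_{l<K}(l\kappa+\kappa^2)\,\mathbb E\|(I-J)\Delta y_l\|_{\rm av}.$$
The expectation for $l=1$ is at most $H+\delta$, and the other terms were bounded above. ∎

### E. Proof of Theorem 1

Let $r_k=F(\bar x_k)-F^*$. The choice of $\theta_k^i$ and convexity give
$$\langle\nabla F(\bar x_k),\theta_k^i-\bar x_k\rangle\le-r_k+D\|\nabla F(\bar x_k)-p_k^i\|.$$
Apply the descent lemma to $\bar x_{k+1}=\bar x_k+\eta_k(\bar\theta_k-\bar x_k)$ and multiply by $A_{k+1}$:
$$A_{k+1}r_{k+1}\le A_kr_k+LD^2+(k+1)D\big(L\|z_k-Jx_k\|_{\rm av}+\|\bar e_k\|+\|p_k-Jy_k\|_{\rm av}\big).$$
By Lemma 2, $(k+1)\|z_k-Jx_k\|_{\rm av}\le4\kappa D$. By Lemma 3, $(k+1)\mathbb E\|\bar e_k\|\le V\sqrt{2K/n}$ for $k<K$. Sum over $k<K$, use Lemma 4 and $LD\le V$, and divide by $A_K\ge K^2/2$. ∎

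### F. Proof of Theorem 2

The upper bound follows from (5) and $\rho+1\le2\rho$. For the lower bound, we build a polytope that makes the targets follow the oscillations of Lemma 6. The samples then transfer this motion, as noise, to other coordinates.

**Step 1: The problem.** Take $q,w_m,a_m,\rho_0$ from Lemma 6, and put
$$R=\frac D4,\quad S=\sqrt{\delta^2+L^2R^2\rho_0^2},\quad \mu=\frac{S}{8R\sqrt{3nK}},\quad N=(nK)^2,\quad\alpha=\frac{\delta}{L\sqrt q}.$$
Assume $K$ is large enough that $\mu\le L/2$.

The variable is $x=(t,h,u,v)$. Here $t\in\mathbb R$, $h=(h_0,\dots,h_n)$, $u\in\mathbb C^q\cong\mathbb R^{2q}$, and $v$ has $N$ blocks $v_j=(v_{j,0},\dots,v_{j,2q})$. Superscripts $t,h,u,v$ denote the corresponding parts of a vector. Let
$$\mathcal X=[0,R]\times P\times\{\|v\|\le R\},$$
where $P\subset\{\|h\|\le r,\ \|u\|\le R\}$ is a polytope containing $0$. Both $P$ and $r\le R$ are chosen in Step 3. The diameter of $\mathcal X$ is at most $\sqrt{13}R\le D$. All agents start at $(R,0,0,0)$.

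Let $\psi(s)=\alpha\sin(s/\alpha)$, and let $\xi=(\varsigma,j)$ be uniform on $\{\pm1\}\times\{1,\dots,N\}$. Define
$$F_i(x)=\frac L4\Big(Rh_0+\frac12(b+t+h_i)^2\Big)+\frac\mu2\|v\|^2,$$
$$f_i(x,\xi)=F_i(x)+\frac\varsigma2\Big(\delta v_{j,0}+L\sum_{m=1}^{2q}\psi(u_m)\psi(v_{j,m})\Big),$$
where $b\in[R,2R]$ is also chosen in Step 3.

Each $F_i$ is convex and $L/2$-smooth, with $\|\nabla F_i\|\le LD$ on $\mathcal X$. The function $\psi(s)\psi(s')$ has gradient norm at most $\alpha$ and Hessian norm at most $1$. So the noise term is centered and $L/2$-smooth, and its gradient has norm at most $\delta$. The problem is admissible.

**Step 2: Fresh blocks.** Let $\Omega$ be the event that the $nK$ indices $j$ drawn up to time $K$ are distinct. Then $\mathbb P(\Omega)\ge1/2$. We work on $\Omega$ from now on.

We claim that $\hat x_k^{i,v}$ is supported on the blocks drawn before time $k$. Suppose this holds up to time $k$. The sample $(\varsigma,j)$ drawn at time $k$ then has $v_j=0$ at both query points. Its noise gradient equals $\frac\varsigma2(\delta,L\psi(u))$ in block $j$ and vanishes elsewhere, with $\psi$ applied coordinatewise.

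Consequently $p_k^{i,u}=0$, and $p_k^{i,v}$ is supported on the blocks drawn up to time $k$. The latter vector is nonzero, since it has the entry $\pm c_{ii'}\gamma_k\delta/2$ in the block just drawn by agent $i'$. Hence $\theta_k^{i,v}=-Rp_k^{i,v}/\|p_k^{i,v}\|$, which continues the induction.

**Step 3: Prescribing the targets.** Put $\tau_0=0$ and $\tau_k=b+R/A_k$ for $k\ge1$, and let
$$Q_k=\sum_{l=1}^k\Delta\tau_l\,C^{k-l}.$$
We have $Q_1=\tau_1I$. For $k\ge2$, consider the eigenvalue of $Q_k$ associated with an eigenvalue $\nu$ of $C$. If $\nu=0$, it equals $\Delta\tau_k\neq0$. Otherwise it is an affine function of $b$ with slope $\nu^{k-1}\neq0$. We can therefore fix $b$ so that $Q_1,\dots,Q_K$ are invertible.

Let $g_k^i\in\mathbb R^{n+1}$ consist of the entry $R$ followed by row $i$ of $CQ_k$. That row sums to $\tau_k$, which is strictly decreasing for $k\ge1$. So $g_k^i$ and $g_l^j$ have the same direction only if $k=l$ and rows $i$ and $j$ of $C$ coincide. Define $P$ as the convex hull of $0$ and the points
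$$\Big(-r\,\frac{g_k^i}{\|g_k^i\|},\ \ R\,\big(a_m^iw_m^{-k-1}\big)_{m\le q}\Big),\qquad i\le n,\ \ 1\le k\le K.\tag{12}$$
By Lemma 6, two of these points with the same $h$-part are equal.

The vectors $g^i_k$ do not depend on $r$. We can thus choose $r<R/(2K)$ so small that, whenever $\|g-g_k^i\|\le2Kr$, the point (12) is the unique minimizer of $\langle g,h\rangle$ over $P$.

Suppose that all earlier targets have $t$-part $0$. Then $\hat x_l^{i,t}=R/A_l$ for $l\le k$. The $(t,h)$-parts of $y_l^i$ are exact gradients, and $|h_i|\le r$. Since $C$ is stochastic, (10) gives
$$\big|\tfrac4Lp_k^{i,t}-\tau_k\big|\le2Kr,\qquad\big\|\tfrac4Lp_k^{i,h}-g_k^i\big\|\le2Kr.$$
Because $\tau_k>R$ and $p^{i,u}_k=0$, the target $\theta_k^i$ has $t$-part $0$ and $(h,u)$-part (12). By induction this holds for all $k\le K$, and no ties occur.

**Step 4: The momentum error.** From here on, $\mathcal O$-constants depend on $C,L,D,\delta$ but not on $K$.

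For $l\ge2$, the $m$th complex column of $\Theta_l^u$ is $lRw_m^{-l}a_m$. As $w_m\ne1$, (7) gives $Z_k^u=\mathcal O(k)$, that is, $\hat x_k^u=\mathcal O(1/k)$. The $m$th column of $\Delta\Theta^u_{k-j}$ is $kRw_m^{j-k}(1-w_m)a_m+\mathcal O(j+1)$. By (8) and (2), the $m$th column of $\Delta Z_k^u$ is
$$kRw_m^{-k}G(w_m)a_m+\mathcal O(1).$$

Since $\psi(s)=s+\mathcal O(|s|^3)$, the vector $d_l^i$ in (11) equals $\pm\frac12\big(l\delta,\ L\Delta Z_l^{i,u}+\mathcal O(1)\big)$ in its own block and vanishes elsewhere. These vectors are mutually orthogonal, and $\|d_l\|_{\rm av}^2=S^2l^2/4+\mathcal O(l)$. Hence, for $k\le K$, we have $\bar e_k\neq0$ and
$$\|\bar e_k\|=\frac{S}{\sqrt{3nk}}\big(1+\mathcal O(\tfrac1k)\big),\qquad \frac{\langle\bar e_k,\bar e_K\rangle}{\|\bar e_k\|\|\bar e_K\|}=\frac{A_k\|\bar e_k\|}{A_K\|\bar e_K\|}=\Big(\frac kK\Big)^{3/2}+\mathcal O(\tfrac1k).$$

**Step 5: The objective error.** Identify $\bar e_k$ with its $v$-part, so that $\bar y_k^v=\mu\bar x_k^v+\bar e_k$. Lemma 5 with $Q=LD+\delta$ gives $\|p_k^{i,v}-\bar e_k\|\le\mu R+\mathcal O(1/k)$.

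The unit vectors along nonzero $p$ and $e$ differ by at most $2\|p-e\|/\|e\|$. With $\omega=-\bar e_K/\|\bar e_K\|$, it follows that
$$\langle\theta_k^{i,v},\omega\rangle/R\ge(k/K)^{3/2}-\tfrac14(k/K)^{1/2}-\mathcal O(k^{-1/2}).$$
Since $A_K\bar x_K^v=\sum_{k=1}^{K-1}(k+1)\bar\theta_k^v$,
$$\frac{\|\bar x_K^v\|}R\ge\int_0^12s\big(s^{3/2}-\tfrac14s^{1/2}\big)\,ds-o(1)=\frac{13}{35}-o(1).$$
This exceeds $1/3$ for large $K$, uniformly on $\Omega$.

Setting $v=0$ preserves feasibility, so $F(\bar x_K)-F^*\ge\mu R^2/18$ on $\Omega$. Outside $\Omega$ the error is nonnegative. Using $S\ge(\delta+\rho LD)/(16\sqrt2)$, we obtain
$$\mathcal E_K\ge\frac{\mu R^2}{36}\ge\frac{\delta D+\rho LD^2}{18432\sqrt6\,\sqrt{nK}}.\qquad∎$$

### G. Proof of Theorem 3

Here $\mathcal O$-constants depend only on $C$. We use Burkholder's inequality [15]: martingale differences $X_j$ satisfy $\|\sum_jX_j\|_{L^m}\le c_m\|(\sum_jX_j^2)^{1/2}\|_{L^m}$ for $m\ge2$.

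**Moment bounds.** We have $p_k^{i,t}=1$. Linear minimization over the $\ell_{3/2}$ ball therefore gives
$$|\theta_k^{i,v}|\le|p_k^{i,v}|^2,\qquad 1+\theta_k^{i,t}=\varphi(|p_k^{i,v}|),\qquad\varphi(s)=1-(1+s^3)^{-2/3}.$$
The function $\varphi$ is increasing, with $\varphi(s)\le s^3$, and $\varphi(s)\ge s^3/3$ on $[0,1]$. Also,
$$F(\bar x_K)-F^*=\frac{(\bar x_K^u)^2}2+\frac{1+\bar x_1^t}{A_K}+\frac1{nA_K}\sum_{k=1}^{K-1}\sum_i(k+1)\varphi(|p_k^{i,v}|).\tag{13}$$
By (11),
$$A_ky_k^{i,v}=\sigma\sum_{l\le k}\xi_l^i\Delta Z_l^{i,u},\qquad A_ke_k^{i,u}=\sigma\sum_{l\le k}\xi_l^i\Delta Z_l^{i,v}.\tag{14}$$

View $A_k\bar y_k^v$ as a martingale indexed by the pairs $(l,i)$. By (9), its quadratic variation is at most $\sigma^2\rho^2T_k/n$. Burkholder's inequality and Lemma 5 give
$$\|p_k^{i,v}\|_{L^m}\le c_m\sigma\rho\sqrt{\gamma_k/n}+\mathcal O(1/k).\tag{15}$$
Taking $m=8$ yields $\|\Theta_k^{i,v}\|_{L^4}=\mathcal O(1)$. By (8), $\|\Delta Z_k^{i,v}\|_{L^4}=\mathcal O(1)$ as well. A second application of Burkholder's inequality to (14) gives
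$$\|e_k^{i,u}\|_{L^4}=\mathcal O(\sigma k^{-3/2}).\tag{16}$$
These bounds hold for any nonanticipating choice of $\theta_k^{i,u}\in[-1,1]$.

**Part (a).** By (15) with $m=3$, the last two terms of (13) have expectation at most $c(\sigma\rho)^3(nK)^{-3/2}+\mathcal O(K^{-2})$.

For the first term, put $Y_k=A_k\bar x_k^u$, so that $Y_{k+1}=Y_k+(k+1)\bar\theta_k^u$. By Lemma 5, $|p_k^{i,u}-\bar x_k^u|\le|\bar e_k^u|+\mathcal O(1/k)$. If $|\bar x_k^u|$ exceeds this bound, every agent selects $\theta^{i,u}_k=-\operatorname{sgn}Y_k$. In all cases, therefore,
$$|Y_{k+1}|\le\max\{|Y_k|,\ A_k|\bar e_k^u|+\mathcal O(k)\}.$$
By (16), $\mathbb EY_K^2\le2\sum_{k<K}\mathbb E(A_k\bar e_k^u)^2+\mathcal O(K^2)=\mathcal O(K^2)$. So $\mathbb E(\bar x_K^u)^2=\mathcal O(K^{-2})$, which proves (a).

**Part (b).** Consider an auxiliary run with the same samples, in which $\theta_k^u=(-1)^ka$ is imposed. By (7), $Z_k^u=(-1)^k\chi_ka$, where $\chi_0=0$ and $\chi_k=\nu(\chi_{k-1}+k)$. Thus $\chi_k\ge\nu k$ and $\chi_k/k\to\nu/(1-\nu)$.

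Insert $y_k^u=\hat x_k^u+e_k^u$ into (10), with both parts zero at $k=0$. The first part contributes $(-1)^{k+1}\pi_ka$ to $p_k^u$, where
$$\pi_k=\sum_{l=1}^k\nu^{k-l+1}\Big(\frac{\chi_l}{A_l}+\frac{\chi_{l-1}}{A_{l-1}}\Big)\ge\nu^2\gamma_k$$
and $\chi_0/A_0:=0$. By (16), the second part contributes a vector of $L^4$ norm $\mathcal O(\sigma k^{-3/2})$.

By Markov's inequality, the probability that some entry of this vector ever reaches $\nu^2\gamma_k$ in absolute value is $\sum_k\mathcal O(\sigma^4k^{-2})$. This is at most $1/24$ for small $\sigma$. Outside that event, each imposed target is the unique minimizer in step 5, so the auxiliary run coincides with DMFW forever.

In the auxiliary run, (14) expresses $\bar y_k^v$ as a sum of independent signs with deterministic coefficients. Its variance is
$$s_k^2=\frac{\sigma^2}{nA_k^2}\sum_{l\le k}(\chi_l+\chi_{l-1})^2\sim\frac4{3nk}\Big(\frac{2\sigma\nu}{1-\nu}\Big)^2,$$
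and its fourth moment is at most $3s_k^4$. The Paley-Zygmund inequality gives $\mathbb P(|\bar y_k^v|\ge s_k/\sqrt2)\ge1/12$.

By Lemma 5, for each large $k$, DMFW therefore has $|p_k^{i,v}|\ge s_k/2$ for all $i$ with probability at least $1/24$. Hence $\mathbb E\varphi(|p_k^{i,v}|)\ge s_k^3/576$. Substituting into (13) proves (b). ∎
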